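# A Short Proof of the Approximation Schemes for Implicit Stochastic and Sample-Based Dynamic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Halman proved that monotone and convex stochastic dynamic programs (DPs) with scalar state and action admit a fully polynomial time approximation scheme, even when the random variables are known only through oracles to their distribution functions. We give a short, self-contained proof in which one algorithm serves all cases. It rests on one fact: an inexact oracle for a monotone or convex function can be compressed into a step function with almost no further loss of accuracy. Step functions are easy to integrate, add and minimize, and the approximations never need to be convex. The approximation scheme for sample-based DPs follows from the same argument.

**Keywords:** Approximation algorithms, stochastic dynamic programming, inexact oracles, step functions.

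## 1 Introduction

**Multi-period newsvendor problem.** In each of $T$ periods a vendor sees her inventory $I$, orders $x$ units, and meets a random demand $D$. She pays for the order and for the resulting surplus or backlog $I+x-D$, which becomes her next inventory. Quantities are written in binary, so there are exponentially many inventories, orders and demands.

**Stochastic dynamic programs.** More generally, in period $t$ one observes a state $I\in S_t$ and chooses an action $x\in A_t(I)$. One then pays $g_t(I,x,D_t)$ and moves to the state $f_t(I,x,D_t)\in S_{t+1}$. The variables $D_1,\dots,D_T$ are independent, and the final state is charged through a function $g_{T+1}$. By Bellman's recursion [BD62], the least expected cost from the initial state $I_1$ is $z_1(I_1)$, where $z_{T+1}=g_{T+1}$ and

$$z_t(I)=\min_{x\in A_t(I)}\{G_t(I,x)+Z_t(I,x)\},\tag{1}$$

$$G_t(I,x)=E\,g_t(I,x,D_t),\qquad Z_t(I,x)=E\,z_{t+1}(f_t(I,x,D_t)).$$

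**Access to the random variables.** The DP is *implicit* if each $D_t$ is given by an oracle to its cumulative distribution function (CDF) $F_t$. It is *sample-based* if one can only draw independent copies of $D_t$.

**Approximation schemes.** A number or function $\psi$ is an *$L$-approximation* of $\varphi$ if $\varphi\le\psi\le L\varphi$. A fully polynomial time approximation scheme (FPTAS) achieves the ratio $1+\epsilon$ in time polynomial in the input size and $1/\epsilon$. Throughout, $0<\epsilon\le1$.

### 1.1 Our results

We reprove the main theorem of [Hal20]. Its hypotheses are recalled in Section 3.1.

**Theorem 1.1** (Thm. 1.2 in [Hal20]). *Under Conditions 5, 6 and 7 of [Hal20], an implicit stochastic minimization DP has an FPTAS. The scheme returns a $(1+\epsilon)$-approximation of $z_1(I_1)$, and a polynomial-time policy whose expected cost is at most $(1+\epsilon)z_1(I_1)$.*

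For sample-based DPs, let $\gamma>0$ be a given lower bound on the nonzero values of all $F_t$ and $1-F_t$.

**Theorem 1.2** (Thm. 1.3 in [Hal20]). *In the sample-based version of the model (Section 4), $N=O\big(T^2\log(T/\delta)/(\gamma\epsilon)^2\big)$ samples of each $D_t$ suffice to compute, with probability at least $1-\delta$, a $(1+\epsilon)$-approximation of $z_1(I_1)$. The running time is $O(TN\log N)$ plus a polynomial in the input size, $1/\epsilon$ and $\log N$.*

Like the proof in [Hal20], Theorem 1.2 concerns the optimal value. Section 4 also constructs a policy, which in one subcase requires more samples.

**Technique used.** Given an $L$-approximation of a monotone or convex function, Proposition 2.1 builds a step function whose ratio is barely larger than $L$. We apply it in the action variable to carry out the minimization in (1), and in the state variable to store the result. Monotonicity or convexity is required only of the *true* functions $G_t$, $Z_t$ and $z_t$.

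### 1.2 Relevance to existing literature

**Frameworks for DPs.** Storing value functions at geometrically spaced values is the method of $K$-approximation sets [HKM+09, HKL+14]. It was extended to implicit distributions in [Hal20] and developed further in [HN19, AH21, HN22]. From [HKL+14] we borrow the compression of a monotone function through an inexact oracle, minimization over breakpoints, and the monotonicity or convexity of $z_t$. Integrating a step function through the CDF comes from [HOS12], and the use of the Dvoretzky–Kiefer–Wolfowitz inequality follows [Hal20]. We prove everything we use from these papers.

**Convex functions with inexact oracles.** The closest result to the convex half of Proposition 2.1 is [Hal15], which turns an $L$-approximate oracle into a succinct $(1+\epsilon)L^2$-approximation. Used in every period, that bound would square the ratio $T$ times. The scheme in [Hal20] instead keeps all its approximations convex, and this requires a convexity-preserving approximation of expectations (Prop. 6.8 there). A bound linear in $L$ removes that need.

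We obtain the linear bound from two classical ideas: dyadic decomposition in the manner of Whitney [Whi34], and the slope bound for a bounded convex function away from the ends of its domain. Recursive halving is also used in [SJSG18] to learn convex functions under additive random noise.

### 1.3 Our contribution

The theorems are Halman's. Our contribution is the convex half of Proposition 2.1 and the shorter proof it permits. The original proof of Theorem 1.1 uses three DP algorithms and about a dozen auxiliary statements, six of them imported from earlier papers. Ours uses one DP algorithm and two propositions, both proved here. We do not improve the running time: our number of oracle calls is cubic in $1/\epsilon$, whereas the convex scheme of [Hal20] is quadratic.

### Preliminaries

"Increasing" and "decreasing" are meant weakly, and $\log y$ stands for $\max\{1,\log_2y\}$. A function on an interval of integers is *convex* if its linear interpolation is convex. A *step function* on a finite set $X\subset\mathbb Z$ is stored as a partition of $X$ into runs of consecutive elements, with one value for each run.

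## 2 On step functions and inexact oracles

Fix integers $k\ge1$ and $M\ge2$, and put

$$K=1+\frac1k,\qquad\theta=\frac1{3k},\qquad\text{so that}\quad\frac{1+\theta}{1-\theta}\le K.$$

Call $\varphi:X\to\{0\}\cup[1/M,M]$ *regular* if it is monotone, or if $X$ is an interval of integers and $\varphi$ is convex. We always know whether $\varphi$ is increasing, decreasing or convex.

The *levels* are the numbers $0,\ 1/M,\ K/M,\ K^2/M,\dots$, up to the first one that is at least $4M$. There are $O(k\log M)$ of them. Rounding a number in $\{0\}\cup[1/M,4M]$ up to a level multiplies it by at most $K$.

**Proposition 2.1.** *Let $\varphi$ be regular on a set of $n$ points, and let $\psi$ be an arbitrary $L$-approximation of $\varphi$, with $L\le2$. Using $O(k\log M\log n)$ queries to $\psi$, one can construct a step function $\hat\varphi=\mathrm{Compress}(\psi)$ that $K^2L$-approximates $\varphi$. It has $O(k\log M\log n)$ steps, and its values are levels.*

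**Proof.** Number the points $0,\dots,n-1$.

*Monotone case.* Reversing the order if necessary, let $\varphi$ be increasing. Put $\psi(-1)=-\infty$ and $\psi(n)=\infty$. For each level $\lambda$, find by bisection a point $p_\lambda$ with

$$\psi(p_\lambda)\le\lambda<\psi(p_\lambda+1).$$

Bisection maintains these two inequalities at the ends of its current interval, so it does not need $\psi$ to be monotone. Define $\hat\varphi(y)=\min\{\lambda: y\le p_\lambda\}$.

If $y\le p_\lambda$, then $\varphi(y)\le\varphi(p_\lambda)\le\lambda$. Hence $\hat\varphi\ge\varphi$. If $y>p_\lambda$, then $\lambda<\psi(p_\lambda+1)\le L\varphi(y)$. Hence the least level $\lambda\ge L\varphi(y)$ has $y\le p_\lambda$, and $\hat\varphi(y)\le KL\varphi(y)$.

*Convex case.* Let $m=21k$. A *block* is a set $X\cap[u,u+\ell)$, where $\ell$ is a power of two and $u\in X$ is a multiple of $\ell$. Start with a single block covering $X$. Accept a block if $\ell=1$, or if for both signs

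$$u\pm m\ell\in X\qquad\text{and}\qquad\psi(u\pm m\ell)\le4\psi(u).\tag{2}$$

Otherwise reject it and examine its sub-blocks of length $\ell/2$. On an accepted block, let $\hat\varphi$ be $(1+\theta)\psi(u)$ rounded up to a level.

We first bound the error. Test (2) gives $\varphi(u\pm m\ell)\le8\varphi(u)$. For $y>u$ in the block, convexity therefore yields

$$-\frac{7\varphi(u)}{m\ell}\le\frac{\varphi(u)-\varphi(u-m\ell)}{m\ell}\le\frac{\varphi(y)-\varphi(u)}{y-u}\le\frac{\varphi(u+m\ell)-\varphi(u)}{m\ell}\le\frac{7\varphi(u)}{m\ell}.$$

Since $7/m=\theta$, we have $|\varphi(y)-\varphi(u)|\le\theta\varphi(u)$ on every accepted block. Thus

$$\varphi(y)\le(1+\theta)\psi(u)\le\frac{1+\theta}{1-\theta}L\varphi(y)\le KL\varphi(y),$$

and the rounding costs one more factor $K$.

We next count the rejected blocks of a given length $\ell$. At most $2m$ fail the first part of (2). For each of the others, one of the points $v=u\pm m\ell$ satisfies

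$$\varphi(v)\ge\psi(v)/2>2\psi(u)\ge2\varphi(u).$$

The multiples of $\ell$ form $m$ arithmetic progressions of difference $m\ell$. Walk along one of them in either direction. Once $\varphi$ has risen, it is at least $1/M$ and never falls again, so it can more than double at most $1+2\log M$ times. Hence $O(m\log M)$ blocks are rejected for each of the $O(\log n)$ lengths. Each rejection creates at most two blocks, and each block needs at most three queries. $\square$

## 3 Implicit stochastic DP

### 3.1 Model statement

Call a map $f(I,x,d)$ *tractable* if $\mathrm{Prob}(f(I,x,D_t)\ge v)$ can be computed from $O(1)$ values of $F_t$, for any $I,x,v$. Two kinds of maps are allowed in [Hal20]: linear ones, and ones for which this probability is a linear expression in $F_t$ times an indicator. Both kinds are tractable. We will consider costs of the form

$$g_t(I,x,d)=g^0_t(I,x)+g^I_t(f^I_t(I,d))+g^x_t(f^x_t(x,d))+g^u_t(f^u_t(I,x,d)),\tag{3}$$

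with *outer functions* $g^I_t,g^x_t,g^u_t$ and *inner maps* $f^I_t,f^x_t,f^u_t$.

Conditions A, B and C below are Conditions 5, 6 and 7 of [Hal20], without a few requirements that we do not need.

**Condition A.** The state and action sets consist of integers of polynomial bit length, and their elements can be accessed by rank. Each $D_t$ is supported in a given interval of integers.

**Condition B.** The functions $f_t,g_t,F_t$ are given by formulas or oracles, and their values have polynomial bit length.

**Condition C.** One of the following holds, the same one for all $t\le T$.

(i) **(Increasing DP)** The terminal cost is increasing. The map $f_t$ is tractable, increasing in $I$ and monotone in $x$, and $g_t$ is monotone in $x$. Either an FPTAS for $G_t$ is supplied, or (3) holds with monotone outer functions and tractable inner maps. Finally, either (a) $z_t$ is increasing, or (b) $g_t$ is increasing in $I$ and $A_t(I)\subseteq A_t(I')$ whenever $I'\le I$.

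(ii) **(Decreasing DP)** As in (i), except that the terminal cost is decreasing, and either (a) $z_t$ is decreasing, or (b) $g_t$ is decreasing in $I$ and $A_t(I)\subseteq A_t(I')$ whenever $I'\ge I$.

(iii) **(Convex DP)** All state and action sets are intervals of integers, and the terminal cost is convex. The feasible pairs $(I,x)$ are the integer points of a convex polygon whose edges are horizontal, vertical or of slope $\pm1$. The transition is $f_t=aI+bx+cd$, with $a\in\mathbb Z$ and $b,c\in\{-1,0,1\}$. Equation (3) holds with $g^0_t=0$, $f^u_t=f_t$, convex outer functions and linear inner maps.

We keep the conventions under which the algorithms of [Hal20] operate. All costs, including the terms of (3), are nonnegative and can be evaluated separately. The inner maps take values in the domains of the outer functions, which are sets as in Condition A (intervals in the convex case). Each direction of monotonicity is known and does not depend on the other arguments.

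The bounds on bit length provide an integer $U\ge2$, with $\log U$ polynomial, that has two properties.

- All nonzero costs lie in $[1/U,U]$. This includes the terms of (3), and $G_t$ when it is supplied by an FPTAS.
- For every transition or inner map $f$, the nonzero probabilities $\mathrm{Prob}(f\ge v)$ and $\mathrm{Prob}(f<v)$ are at least $1/U$. For linear maps it suffices that $U\ge1/\gamma$.

We set $M=(T+1)U^{T+1}$.

**Proposition 3.1.** *The functions $z_t$, $G_t(I,\cdot)$ and $Z_t(I,\cdot)$ are regular for all $t$ and $I$.*

**Proof.** We use backward induction, starting from $z_{T+1}=g_{T+1}$. The functions $G_t(I,\cdot)$ and $Z_t(I,\cdot)$ have the required shape, since each is an average of functions that are all increasing, all decreasing or all convex.

*Shape of $z_t$ in cases (i) and (ii).* Under (a) there is nothing to prove. Under (b), an optimal action at $I$ is feasible at $I'$, where neither $g_t$ nor $z_{t+1}\circ f_t$ is larger. Hence $z_t(I')\le z_t(I)$.

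*Shape of $z_t$ in case (iii).* We have $G_t+Z_t=P(I)+R(x)+H(aI+bx)$, where

$$P(I)=E\,g^I_t(f^I_t(I,D_t)),\quad R(x)=E\,g^x_t(f^x_t(x,D_t)),\quad H(y)=E\,(g^u_t+z_{t+1})(y+cD_t)$$

are convex on intervals of integers. Interpolate $R$ and $H$ linearly, so that $W(I,x)=R(x)+H(aI+bx)$ is jointly convex. Let $x^\pm$ be optimal at the states $I\pm1$, and let $x=(x^-+x^+)/2$.

Apart from bounds on $I$, feasibility is described by inequalities $\pm x\le e+\sigma I$ with $\sigma\in\{-1,0,1\}$, and we may round each $e$ down to an integer. The midpoint $(I,x)$ satisfies them with integer right-hand sides, so $\lfloor x\rfloor$ and $\lceil x\rceil$ are both feasible at $I$. Between these two actions $W(I,\cdot)$ is linear, because $aI\in\mathbb Z$ and $b\in\{-1,0,1\}$. Therefore

$$z_t(I)-P(I)\le W(I,x)\le\tfrac12\big(W(I-1,x^-)+W(I+1,x^+)\big).$$

The right-hand side is the average of $z_t-P$ at $I\pm1$. So $z_t-P$ is convex, and hence so is $z_t$.

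*Range.* The zeros of a nonnegative monotone or convex function $\varphi$ are consecutive. The event $\varphi(f)>0$ is thus a union of two tails of $f$, and its probability is $0$ or at least $1/U$. We apply this to $z_{t+1}$ and to the outer functions. By induction, the nonzero values of $G_t$, $Z_t$ and $z_t$ lie between $U^{-(T+2-t)}$ and $(T+2-t)U$. $\square$

### 3.2 FPTAS design and analysis

Suppose a step function $\hat\varphi$ takes the values $\lambda_1,\dots,\lambda_r$ on runs starting at $v_1<\dots<v_r$, and put $v_{r+1}=\infty$. For a tractable map $f=f(I,x,D_t)$ we can compute exactly

$$E\,\hat\varphi(f)=\sum_{i=1}^r\lambda_i\big(\mathrm{Prob}(f\ge v_i)-\mathrm{Prob}(f\ge v_{i+1})\big).\tag{4}$$

In particular, we have an oracle $\tilde G_t$ that $K^2$-approximates $G_t$. Either we call the supplied FPTAS, or we compress the outer functions in (3), with $L=1$, and use (4).

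> **Algorithm 1: An FPTAS for monotone and convex DPs.**
>
> 1. Set $k=\lceil14T/\epsilon\rceil$ and $\hat z_{T+1}=\mathrm{Compress}(g_{T+1})$.
> 2. For $t=T,\dots,1$, compute and store $\hat z_t=\mathrm{Compress}(\psi_t)$. A query $\psi_t(I)$ is answered as follows.
>    - Over $A_t(I)$, compute $\hat G=\mathrm{Compress}\big(\tilde G_t(I,\cdot)\big)$.
>    - Over $A_t(I)$, compute $\hat Z=\mathrm{Compress}\big(E\,\hat z_{t+1}(f_t(I,\cdot,D_t))\big)$, using (4).
>    - Answer $\psi_t(I)=\min_x\{\hat G(x)+\hat Z(x)\}$, found by scanning the steps.
> 3. Return $\hat z_1(I_1)$.

**Proof (of Theorem 1.1).** *Approximation ratio.* We show by backward induction that $\hat z_t$ is a $K^{4(T+1-t)+2}$-approximation of $z_t$. Every ratio that occurs is at most $K^{7T}\le e^{\epsilon/2}\le1+\epsilon\le2$, and every function being approximated is regular. So Proposition 2.1 applies to each call.

The claim holds for $t=T+1$. Suppose that $\hat z_{t+1}$ is an $L$-approximation of $z_{t+1}$, where $L\ge K^2$. The two oracles compressed within a query are then $L$-approximations of $G_t(I,\cdot)$ and $Z_t(I,\cdot)$. Hence $\hat G+\hat Z$ is a $K^2L$-approximation of their sum. By (1), $\psi_t$ is a $K^2L$-approximation of $z_t$, and so $\hat z_t$ is a $K^4L$-approximation. The final ratio is $K^{4T+2}\le1+\epsilon$.

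*Running time.* Let $n$ bound the sizes of all domains, and let $s=k\log M\log n$. Each period makes $O(s)$ queries to $\psi_t$. Each of these makes $O(s)$ inner queries, and each inner query needs $O(s)$ oracle calls or one call to the supplied FPTAS. The total is $O(Ts^3)$ calls. All stored values are levels, so bit lengths stay polynomial from period to period. The running time is therefore polynomial in the input size and $1/\epsilon$.

*Policy.* Run the algorithm with $\epsilon/(2T)$ in place of $\epsilon$, and put $\rho=1+\epsilon/(2T)$. In state $I$ at time $t$, choose the action $x$ that attains $\psi_t(I)$. Then

$$G_t(I,x)+Z_t(I,x)\le\psi_t(I)\le\rho z_t(I).$$

Let $V_t$ be the expected cost-to-go of this policy, so that $V_{T+1}=z_{T+1}$. If $V_{t+1}\le\rho^{T-t}z_{t+1}$, then

$$V_t(I)\le\rho^{T-t}\big(G_t(I,x)+Z_t(I,x)\big)\le\rho^{T+1-t}z_t(I).\tag{5}$$

Thus $V_1\le\rho^Tz_1\le(1+\epsilon)z_1$. $\square$

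## 4 Approximation schemes for sample-based dynamic programs

We now replace the oracles $F_t$ by samples, as in Condition 9 of [Hal20]. The proof there estimates only $F_t$ and $1-F_t$. Accordingly, we read the assumption on the maps as saying that each event $f(I,x,D_t)\ge v$ is a known *half-line event*: $D_t\le u$ or $D_t>u$, possibly with $u=\pm\infty$. This holds for linear maps and for all the examples in [Hal20].

We use the Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant [Mas90]. It states that the empirical CDF $F'$ of $N$ independent samples from $F$ satisfies $\mathrm{Prob}(\sup|F'-F|>\tau)\le2e^{-2N\tau^2}$ for all $\tau>0$.

**Proof (of Theorem 1.2).** Keep $k=\lceil14T/\epsilon\rceil$ and take $N=\lceil\ln(2T/\delta)/(2\theta^2\gamma^2)\rceil$. With probability at least $1-\delta$, all $T$ empirical CDFs are uniformly within $\theta\gamma$ of the true ones. A half-line event either has probability at least $\gamma$, or has probability zero and is almost surely never observed. So all half-line probabilities are estimated with relative error at most $\theta$.

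Let $\varphi\ge0$ be monotone or convex. For each $\lambda\ge0$, the event $\varphi(f)>\lambda$ is a disjoint union of at most two half-line events. Writing $E'$ for the empirical expectation and integrating over $\lambda$, we obtain

$$(1-\theta)\,E\,\varphi(f)\le E'\varphi(f)\le(1+\theta)\,E\,\varphi(f).\tag{6}$$

Consequently, if $\hat\varphi$ is an $L$-approximation of $\varphi$, then $E'\hat\varphi(f)/(1-\theta)$ is a $KL$-approximation of $E\,\varphi(f)$.

Use this quantity in place of (4). Each period now loses $K^5$ instead of $K^4$, and the final ratio is $K^{5T+2}\le K^{7T}\le1+\epsilon$. Once the samples are sorted, each empirical CDF value takes one binary search. We stop the algorithm if it exceeds its time bound, which can happen only on the failure event. $\square$

**Remark (policies).** The same samples give a $(1+\epsilon)$-optimal policy in the convex case, and in the monotone cases when alternative (b) holds in every period. Replace $E$ by $E'$ in the DP, leaving $G_t$ unchanged where an FPTAS supplies it. This empirical DP satisfies Conditions A–C, so its value functions $z'_t$ are monotone or convex. By (6) and induction, $z'_1\le K^Tz_1$.

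Run Algorithm 1 on the empirical DP with accuracy $\theta$. Its actions attain $z'_t(I)$ within a factor $1+\theta$. Applying (6) to $z'_{t+1}$ and to the outer functions gives

$$G_t(I,x)+E\,z'_{t+1}(f_t(I,x,D_t))\le Kz'_t(I).$$

As in (5), the true cost of the policy satisfies $V_1\le K^Tz'_1\le K^{2T}z_1\le(1+\epsilon)z_1$.

Under alternative (a) the empirical DP need not be monotone. There we obtain a policy by applying Theorem 1.2 with accuracy $\epsilon/(2T)$ and using (5). This multiplies the number of samples by $O(T^2)$.

## 5 Concluding remarks

Apart from establishing the shape of the true value functions, the proof separates monotone from convex DPs only inside Proposition 2.1. Two questions remain. Can step functions match the quadratic dependence on $1/\epsilon$ that [Hal20] achieves for convex DPs? Can a near-optimal policy be computed efficiently from $O(T^2\log T)$ samples per period, for fixed $\epsilon,\delta,\gamma$, under alternative (a)?
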